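\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\Sw}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\renewcommand{\Re}{\operatorname{Re}}

\title[Prescribing a Stokes wake by shape]{Approximating Every Stokes Wake in a Planar Channel by the Shape of Two Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which flows can be approximated behind obstacles in a two-dimensional channel, for the stationary Stokes equations with a fixed inflow and a do-nothing outflow condition. Conservation of flux is the only obstruction. Two smooth obstacles in an arbitrarily short section of the channel suffice to approximate, in $H^1$ of the whole downstream region, any Stokes flow that has the given flux and satisfies the wall and outflow conditions. The obstacles have prescribed total area and bounded perimeter, but they obey no uniform cone condition and may come close to each other and to the walls. If one wall is free-slip, a single obstacle suffices. In particular, twin vortices of any strength, and of any length that fits in the channel, occur at zero Reynolds number. The proof uses the interlacing of the spectral gaps of a strip and of a re-entrant wedge. The case of one obstacle between two no-slip walls is left open.
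\end{abstract}

\maketitle

\section*{Introduction}

Vortices behind a body are sometimes desirable. In the simulations of Goto, Nakajima and Notsu \cite{GNN}, the wake of a cylinder serves as a reservoir computer, and its memory grows together with the length of the twin vortex. This led Simon and Notsu \cite{SN} to look for the obstacle that produces the most vortical Stokes flow in a channel. They maximize the enstrophy and a functional of $\det\nabla\bu$, under a volume constraint and a perimeter penalty, over domains with a uniform cone property. They then observe numerically that the resulting shapes lengthen the twin vortex of a Navier--Stokes flow.

Behind this optimization problem lies a more basic question: how much of the wake does the shape control? The Stokes equations have no inertia to carry a vortex downstream, and disturbances in a channel decay exponentially. One may therefore expect that, for a given inflow, no shape can sustain a vortex more than a few channel widths away. We show that this is false, and that the shape controls the wake completely.

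Let $D=(0,\ell)\times(-1,1)$, with inlet $\Gamma_{\rm in}=\{x=0\}$, outlet $\Gamma_{\rm out}=\{x=\ell\}$ and walls $\Gamma_{\rm w}=\{y=\pm1\}$. Fix $0<\ell_1<\ell_2<\ell$. The design zone and the wake region are
\[
Z=(\ell_1,\ell_2)\times(-1,1),\qquad D'=(\ell_2,\ell)\times(-1,1).
\]
The flow past a compact set $K\subset Z$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
-\nu\Delta\bu+\nabla p=0,\quad \operatorname{div}\bu&=0&&\text{in }D\setminus K,\\
\bu&=0&&\text{on }\partial K,\\
\bu&=\bg&&\text{on }\Gamma_{\rm in},\\
-p\bn+\nu\partial_{\bn}\bu&=0&&\text{on }\Gamma_{\rm out}.
\end{aligned}\right.
\end{equation}
We allow either no-slip walls with the Poiseuille inflow $\bg=(\frac32(1-y^2),0)$, as in \cite{SN}, or free-slip walls with the uniform inflow $\bg=(1,0)$, as in \cite{GNN}.

In $D'$, the field $\bu$ is a Stokes flow of flux $2$ that satisfies the wall and outflow conditions. Our main result, Theorem \ref{main}, is the converse.

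\begin{quote}
\emph{Every such flow in $D'$ is an $H^1(D')$-limit of flows past two obstacles in $Z$, with prescribed total area and bounded perimeter. In a channel with a free-slip wall, one obstacle is enough.}
\end{quote}

Thus obstacles at rest achieve in the wake whatever an arbitrary steady force in $Z$ could achieve. One can place any finite number of vortices in $D'$, with prescribed senses of rotation and approximately prescribed sizes and strengths (Corollary \ref{vortices}). No such statement holds for potential flow, whose stream function obeys the maximum principle.

Controllability by the shape of the domain was studied by Chenais and Zuazua \cite{CZ} for the Laplacian, and by Leith\"auser, Pinnau and Fe\ss ler \cite{LPF} for the wall shear stress of planar Stokes flow. At the level of the differential equation, both prove approximate controllability of the problem \emph{linearized} about a reference shape. When the control is a boundary velocity, the problem is linear and the relevant tool is Runge approximation; see Lax \cite{Lax} and, for the Stokes system, Glass and Horsin \cite{GH}. We use both kinds of argument. They do not by themselves give a global result for shapes, since a small deformation changes the flow only slightly and flows past different shapes cannot be added. The plane imposes a further restriction: every additional passage through a body increases the number of obstacles, so we cannot use many jets in parallel.

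We overcome this with three observations. First, a small bump on a wall converts a rapidly decaying mode into an arbitrary small combination of slower modes, and that combination dominates far downstream. So it suffices to produce modes of arbitrarily high order.

Second, these can be produced by passing the flow alternately through a strip and through a wedge of angle $3\pi/2$. The odd modes of the strip, ordered by decay rate, form complex pairs $(1,2),(3,4),\dots$, whereas those of the wedge are grouped as $(1),(2,3),(4,5),\dots$. Propagation rotates the two members of a pair into each other, so each change of geometry gains a dimension. This is the main new idea.

Third, the resulting attenuation can be compensated, because a thin nozzle at the vertex of the wedge drives a circulation much larger than its own flux. The phenomenon behind this is classical. It is the wedge paradox of Sternberg and Koiter \cite{SK}, discussed for viscous flow by Moffatt and Duffy \cite{MD}.

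\medskip
\noindent\textbf{Convention.} An \emph{obstacle} is the closed region bounded by a $C^\infty$ Jordan curve. A function is \emph{clamped} on a curve if it vanishes there together with its gradient. The words \emph{odd}, \emph{even} and \emph{symmetric} refer to $y\mapsto-y$.
\medskip

Section \ref{s1} gives the weak formulation and the spectral facts that we need. Section \ref{s2} treats the gluing and the perturbation of domains. In Section \ref{s3} we construct shapes that emit a prescribed sum of modes. In Section \ref{s4} we place them in the channel and derive the consequences for vortices. The last section lists what remains open.

\section{Preliminaries}\label{s1}

\subsection{Stream functions and weak formulation}
We write $\bu=(\psi_y,-\psi_x)$ and set
\[
a_U(\psi,\eta)=\int_U\nabla^2\psi:\nabla^2\eta,\qquad \|\psi\|_U=a_U(\psi,\psi)^{1/2}.
\]
We call $\|\psi\|_U^2$ the energy in $U$, and omit $U$ from $a_U$ when it is the whole domain. Let $P_0=(3y-y^3)/2$ in the no-slip case and $P_0=y$ in the free-slip case. Let $X$ be the space of $\eta\in H^2(D)$ that are clamped on $\Gamma_{\rm in}$ and satisfy the \emph{wall condition}: $\eta$ is clamped on $\Gamma_{\rm w}$ in the no-slip case, and $\eta=0$ on $\Gamma_{\rm w}$ in the free-slip case.

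The stream function $\psi_K$ of the weak solution of \eqref{state} is the unique minimizer of $\|\psi\|_D$ over
\begin{equation}\label{weak}
\{\psi\in P_0+X:\ \nabla\psi=0\text{ a.e. on }K\}.
\end{equation}
We also use this definition when a component of $K$ touches one wall.

Let $\Sw_0$ be the space of $\zeta\in H^2(D')$ that satisfy the wall condition and $a_{D'}(\zeta,\eta)=0$ for every $\eta\in X$ vanishing on $\{x<\ell_2\}$. It is a Hilbert space under $a_{D'}$, with norm equivalent to that of $H^2(D')$. The affine space
\[
\Sw=P_0+\Sw_0
\]
consists of all Stokes flows in $D'$ of finite energy and flux $2$ that satisfy the wall and outflow conditions. It contains $\psi_K|_{D'}$ for every $K\subset Z$.

\subsection{Modes of the strip and of the wedge}
The letter $M$ stands for one of the model domains
\[
S=\{|y|<1\},\qquad W=\{r>0,\ |\theta|<3\pi/4\},
\]
the second in polar coordinates. We put $(t,\theta)=(x,y)$ and $\beta=1$ on $S$, and $t=\log r$ and $\beta=3\pi/4$ on $W$. The upper and lower walls are $\theta=\pm\beta$. Let
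\[
M_\tau=M\cap\{t>\tau\},\qquad A_\tau=M\cap\{\tau<t<\tau+1\},\qquad \|\psi\|_\tau=\|\psi\|_{M_\tau}.
\]
Define $T_L\psi(x,y)=\psi(x+L,y)$ on $S$ and $T_L\psi(z)=e^{-L}\psi(e^Lz)$ on $W$. Then $\|T_L\psi\|_\tau=\|\psi\|_{\tau+L}$. If $\chi$ is a fixed smooth function and $\eta$ is clamped on the walls, Poincar\'e's inequality and scaling give
\begin{equation}\label{cut}
\|\chi(t-\tau)\eta\|_{A_\tau}\le C\|\eta\|_{A_\tau},\qquad C\text{ independent of }\tau.
\end{equation}
The functions
\[
P_S=(3y-y^3)/2,\qquad P_W=-\sin2\theta
\]
are biharmonic, and they equal $\pm1$ with zero gradient on $\theta=\pm\beta$.

A \emph{mode} with \emph{exponent} $\lambda\in\mathbb C$ is a nonzero clamped biharmonic function $e^{-\lambda x}f(y)$ on $S$, or $r^{1-\lambda}f(\theta)$ on $W$; see \cite{Gre,Mof}. The operator $T_L$ multiplies it by $e^{-\lambda L}$. With $\iota=0$ for $S$ and $\iota=1$ for $W$, the profile solves
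\[
\mathcal L(\lambda)f:=\big(\partial_\theta^2+(\lambda+\iota)^2\big)\big(\partial_\theta^2+(\lambda-\iota)^2\big)f=0,\qquad f(\pm\beta)=f'(\pm\beta)=0.
\]
Up to a constant factor, the characteristic determinant is
\[
\mathfrak d(\lambda)=\frac{(\sin\xi-\kappa\xi)(\sin\xi+\kappa\xi)}{\lambda^2(\lambda^2-\iota)},\qquad \xi=2\beta\lambda,
\]
where $\kappa=1$ for $S$ and $\kappa=-2/(3\pi)$ for $W$. The first factor gives the odd modes and the second the even ones. Each vertical strip of finite width contains finitely many exponents, and none is purely imaginary.

Let $\sigma_1<\sigma_2<\cdots$ be the positive real parts of the exponents of odd modes. The \emph{block} $E_k=E_k(M)$ is the real span of the real and imaginary parts of the odd modes with $\Re\lambda=\sigma_k$.

\begin{lemma}\label{spec}
\begin{enumerate}
\item[(i)] All zeros of $\mathfrak d$ are simple.
\item[(ii)] For $W$, we have $\dim E_1=1$ and $\sigma_1<1$, while $\sigma_k>2$ for $k\ge2$.
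\item[(iii)] Every other block of $W$, and every block of $S$, is two-dimensional. On it, $e^{\sigma_kL}T_L$ acts in a suitable basis as a rotation with nonzero angular speed in $L$.
\item[(iv)] The Laplacian of a nonzero finite sum of modes cannot vanish on an arc of the upper wall. The same holds for $P_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two factors have no common zero other than $0$. A multiple zero of either satisfies $\cos\xi=\pm\kappa$, so $\xi^2=\kappa^{-2}-1$. For $S$ this gives $\xi=0$, which is not a zero of $\mathfrak d$. For $W$ it gives a real $\xi$ with $0<3\pi/2-|\xi|<1/9$. Then $|\cos\xi|<1/9<|\kappa|$, a contradiction.

(ii), (iii) For $S$, the equation $\sin\xi=\kappa\xi$ has no positive root. For $W$, its positive roots lie in $(\pi,3\pi/2]$. On this interval $\sin\xi-\kappa\xi$ is strictly convex. It is positive at $\pi$, and it vanishes at $3\pi/2$ with positive slope. So there is exactly one root besides $3\pi/2$. The latter corresponds to $\lambda=1$, which is not a zero of $\mathfrak d$.

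A nonreal root $\xi_1+i\xi_2$ with $\xi_1>0$ satisfies
\[
\sin\xi_1\cosh\xi_2=\kappa\xi_1,\qquad \cos\xi_1\sinh\xi_2=\kappa\xi_2 .
\]
The first equation determines $|\xi_2|$ from $\xi_1$, so distinct conjugate pairs have distinct real parts. For $W$ the equations also give $\sin\xi_1<0$, $\kappa<\cos\xi_1<0$ and $\tan\xi_1<\xi_1$. If $\xi_1\le3\pi$, then $\xi_1=3\pi/2-s$ with $0<s<\pi/2$ and $\sin s<|\kappa|$. Hence
\[
\tan\xi_1=\frac1{\sin s}-\tan\frac s2>\frac{3\pi}2-s=\xi_1,
\]
a contradiction. Thus $\Re\lambda>2$, and (ii) and (iii) follow.

(iv) Distinct exponentials are linearly independent, so it suffices to treat one mode. If its Laplacian vanishes on the upper wall, then $f=f'=f''=0$ at $\beta$. With $s=\theta-\beta$, this makes $f'$ a nonzero multiple of $s\sin\lambda s$ on $S$, and of $\sin s\sin\lambda s$ on $W$. Now $f'(-\beta)=0$ forces $\sin\xi=0$, which is impossible for an exponent. Finally, $\Delta P_S=-3y$ and $\Delta P_W=4r^{-2}\sin2\theta$.
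\end{proof}

Call $\sigma>0$ \emph{regular} if it is not the real part of an exponent. Let $V_\sigma$ and $V_\sigma^*$ be the spaces of real sums of modes with $0<\Re\lambda<\sigma$ and $-\sigma<\Re\lambda<0$, respectively, and let $V=V(M)=\bigcup_\sigma V_\sigma$. A \emph{decaying flow} on $M_\tau$ is a biharmonic function of finite energy that is clamped on the walls. For a domain $G$, let $H(G)$ be the completion of $C_c^\infty(G)$ under $\|\cdot\|_G$.

\begin{lemma}[cf.\ \cite{Kon,KMR}]\label{exp}
Let $\sigma$ be regular.
\begin{enumerate}
\item[(i)] For each decaying flow $\psi$ on $M_\tau$ there is a unique $\Pi_\sigma\psi\in V_\sigma$ with
\[
|\Pi_\sigma\psi|+\sup_{s\ge\tau+1}e^{\sigma s}\|\psi-\Pi_\sigma\psi\|_s\le C_{\sigma,\tau}\|\psi\|_\tau .
\]
The map $\Pi_\sigma$ is linear and preserves parity.
\item[(ii)] Let $(v_j)$ be a basis of $V_\sigma$ made of odd and even functions. There is a basis $(\varphi_j)$ of $V_\sigma^*$, with the same parities, such that
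\[
\Pi_\sigma\psi=\sum_j\Big(\int_M\varphi_j\,\Delta^2\psi\Big)v_j
\]
whenever $\psi\in H(M)$ is smooth up to the walls and biharmonic for large $|t|$.
\item[(iii)] A decaying flow with $\Pi_\sigma\psi=0$ for all regular $\sigma$ is zero.
\item[(iv)] If $\psi$ is as in (ii) and $\int_Mw\,\Delta^2\psi=0$ for all $w\in V$, then $\psi=0$ for all sufficiently negative $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are Kondrat'ev's expansion and the Maz'ya--Plamenevskii coefficient formula, in the case of simple eigenvalues. We recall how they arise, since (iii) uses the same setting. Cut $\psi$ off inside $A_\tau$, and on $W$ divide by $r$. The resulting function $v$ lies in $H^2_0(\mathbb R\times(-\beta,\beta))$. Its transform $\hat v=\int e^{\lambda t}v\,dt$ solves the clamped problem $\mathcal L(\lambda)\hat v=\hat g$, where $g$ is smooth with bounded support. One moves the inversion contour from $\Re\lambda=0$ to $\Re\lambda=\sigma$. The poles are simple by Lemma \ref{spec}(i). As $\mathcal L(\lambda)$ is formally symmetric, the residue at an exponent with profile $f$ is a nonzero constant times $f\int\hat gf\,d\theta$.

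Part (iii) is a form of completeness of the modes, cf.\ \cite{Gre}, and we give a direct proof. By (i), $v$ decays faster than every exponential, so $\hat v(\cdot,\theta)$ is entire for each $\theta$. Variation of constants and Cramer's rule express it as a quotient of two entire functions of exponential type. By Lindel\"of's theorem \cite{Lev}, an entire quotient of such functions has exponential type. Since $\hat v(\cdot,\theta)$ is square integrable on the imaginary axis, the Paley--Wiener theorem shows that $v(\cdot,\theta)$ has compact support. But $\psi$ is real analytic along each line $\theta=\text{const}$, so $\psi=0$.

The reflection $v(t,\theta)\mapsto v(-t,\theta)$ preserves the equation and exchanges $V_\sigma$ with $V_\sigma^*$. Hence (iv) follows from (ii) and (iii).
\end{proof}

\section{Junctions and Shape Sensitivity Analysis}\label{s2}

\subsection{Junctions and their composition}

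\begin{definition}
A \emph{junction from $M$ to $M'$} is a planar domain $G$ between two disjoint piecewise smooth curves without cusps, its upper and lower walls. It consists of an \emph{inlet}, which is a translated and dilated copy of some $M\cap\{t<\tau_0\}$, an \emph{outlet} $M'_{\tau_1}$, and a bounded part joining them.
\end{definition}

For $M=W$ the inlet is the part of $G$ in a small disc about a corner of angle $3\pi/2$. By \eqref{cut} and the Lipschitz regularity of the walls, $H(G)$ contains every clamped function of finite energy on $G$.

An \emph{incoming flow} is a function $v=\Phi P_M+w$ with $\Phi\in\mathbb R$ and $w\in V(M)$, written in the coordinates of the inlet. Its flux is $2\Phi$. A \emph{lift} of $v$ is a locally $H^2$ function $\Lambda$ that equals $v$ far up the inlet, equals $\Phi P_{M'}$ far down the outlet, and equals $\pm\Phi$ with zero gradient on the walls. Since $\Lambda$ is biharmonic at both ends, we have $a(\Lambda,\eta)=a(\Lambda,\chi\eta)$ for $\eta\in C_c^\infty(G)$, where $\chi$ is a fixed cutoff vanishing at both ends. This functional is bounded on $H(G)$. Hence there is a unique biharmonic function
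\[
G[v]\in\Lambda+H(G).
\]
It is independent of the lift and linear in $v$, and $M[v]=v$.

Suppose that the outlet of $G$ contains $M_\tau$ and that the inlet of $J$ contains $M\cap\{t<\tau+1\}$. Let $J^\tau$ be $J$ with the part $\{t\le\tau\}$ of its inlet removed. If $G\setminus M_\tau$ touches $J^\tau$ only along the section $t=\tau$, then
\[
G\#J=(G\setminus M_\tau)\cup J^\tau
\]
is a junction. The constant in the next estimate does not depend on the shapes.

\begin{lemma}\label{glue}
Let $v'$ and $v$ be incoming flows for $G$ and $J$ with the same flux. Then, with an absolute constant $C$,
\[
\big\|(G\#J)[v']-J[v]\big\|_{J^{\tau+1}}\le C\big(\|G[v']-v\|_{A_\tau}+\|J[v]-v\|_{A_\tau}\big).
\]
For fixed $J$ and $v$, the last term tends to $0$ as $\tau\to-\infty$.
\end{lemma}

\begin{proof}
Put $\psi_1=G[v']$ and $\psi_2=J[v]$. Let $\chi$ increase from $0$ to $1$ across $A_\tau$, and set $\psi=(1-\chi)\psi_1+\chi\psi_2$. Then $\psi-(G\#J)[v']\in H(G\#J)$. For $\eta\in C_c^\infty(G\#J)$ we have $a(\psi_1,(1-\chi)\eta)=a(\psi_2,\chi\eta)=0$. Subtracting these from $a(\psi,\eta)$ gives
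\[
a(\psi,\eta)=a_{A_\tau}\big(\chi(\psi_2-\psi_1),\eta\big)-a_{A_\tau}(\psi_2-\psi_1,\chi\eta).
\]
The difference $\psi_2-\psi_1$ is clamped because the fluxes agree. By \eqref{cut}, the right side is at most $C\|\psi_2-\psi_1\|_{A_\tau}\|\eta\|_{G\#J}$, and the estimate follows. The last assertion holds because $J[v]-v$ has finite energy in the inlet.
\end{proof}

\subsection{Perturbation of the walls}
The following is a finite-dimensional form of the linearized controllability studied in \cite{CZ,LPF}. It rests on Hadamard's formula; see \cite{HP} for the method.

\begin{lemma}\label{bump}
Let $v$ be $P_M$ or a nonzero element of a block. Let $\sigma$ be regular, and let $U$ be $V_\sigma$ or its odd part. There are junctions $M^h$, indexed by a closed ball $B$ about $0$ in $\mathbb R^{\dim U}$, with the following properties. We have $M^0=M$, and $M^h$ is obtained by a small smooth displacement of the walls within $0<t<1$. It is symmetric if $U$ is the odd part. The map
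\[
c:B\to U,\qquad c(h)=\Pi_\sigma\big(M^h[v]-v\big),
\]
is $C^1$, with $c(0)=0$ and $Dc(0)$ invertible.
\end{lemma}

\begin{proof}
Let $Y$ be a smooth vector field on $\overline M$ supported in $0<t<1$, symmetric in the odd case. Pull the variational problem on $(\mathrm{id}+Y)M$ back to $M$. For small $Y$ in a finite-dimensional space, this gives a coercive problem on $H(M)$ whose coefficients depend smoothly on $Y$. The pulled-back solution therefore depends smoothly on $Y$.

Let $\dot\psi\in H(M)$ be its derivative at $0$ in the direction $Y$. The derivative at fixed interior points is $\dot\psi-Y\cdot\nabla v$, and it is biharmonic. On the walls, $Y\cdot\nabla v$ vanishes and has normal derivative $(Y\cdot\bn)\Delta v$. Lemma \ref{exp}(ii) and Green's formula give
\[
\Pi_\sigma\dot\psi=\sum_j\Big(\int_M\varphi_j\,\Delta^2(Y\cdot\nabla v)\Big)v_j
=\sum_j\Big(\int_{\partial M}(Y\cdot\bn)\,\Delta v\,\Delta\varphi_j\,ds\Big)v_j .
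\]
If $Y\mapsto\Pi_\sigma\dot\psi$ were not onto $U$, some nonzero $\varphi\in V_\sigma^*$, odd in the odd case, would satisfy $\Delta v\,\Delta\varphi=0$ on an arc of the upper wall. Both factors are analytic, so this contradicts Lemma \ref{spec}(iv). Choose $Y_i$ whose images form a basis of $U$, and put $M^h=(\mathrm{id}+\sum h_iY_i)M$.
\end{proof}

\begin{remark}\label{cont}
The same pull-back shows that the flow in $M^h$, or in $G\#M^h$ for fixed $G$, depends continuously on $h$ in energy on the inlet and the outlet. As $B$ is compact, the limit at the end of Lemma \ref{glue} is uniform in $h$ for these junctions.
\end{remark}

\section{Existence of Shapes Emitting Prescribed Modes}\label{s3}

\subsection{Flows without flux}
Fix a function $e_1$ spanning $E_1(W)$. For the moment we drive the fluid by the singularity $e_1$ at a corner. In Section \ref{drive} this source is replaced by a nozzle.

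\begin{definition}
A \emph{cavity of type $M$} is a symmetric junction $G$ from $W$ to $M$ whose upper wall lies in $\{y>0\}$. Its \emph{source flows} are the functions $G[se_1]$, $s\in\mathbb R$. It is \emph{straight beyond $\tau$} if its outlet contains $M_\tau$ and $G\setminus M_\tau$ is a bounded subset of
\[
\{x\le\tau,\ |y|<2\}\quad(M=S),\qquad \{r\le e^\tau\}\cup\{x<0,\ |y|<e^\tau/2\}\quad(M=W).
\]
\end{definition}

We use the following \emph{basic junctions}: the nozzle $N=S\cup W$, from $S$ to $W$; the recess $R=S\cap W$, from $W$ to $S$; and the symmetric junctions $M^h$ of Lemma \ref{bump}.

The inclusions in the definition prevent overlaps. Let $G$ be straight beyond $\tau\le-3$. For type $S$, the set $G\setminus S_\tau$ lies in the interior of the solid sector $\mathbb R^2\setminus W$, so it does not meet the wedge part of $N$. For type $W$, the set $G\setminus W_\tau$ lies in $\{|y|\le e^{-3}\}$, and outside the disc $\{r\le e^\tau\}$ it lies in the solid sector. It follows that, for every basic junction $J$ with matching inlet, $G\#J$ is a cavity that is straight beyond $2$.

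Let $\Ac_\tau(M)$ be the closure under $\|\cdot\|_\tau$ of the set of source flows of cavities of type $M$ that are straight beyond $\tau$. Its elements are odd decaying flows. It is invariant under multiplication by real numbers, and translating or dilating the cavities shows that $T_L\Ac_\tau=\Ac_{\tau-L}$. We do not assume that it is closed under addition.

Call $v\in V(M)$ \emph{reachable} if $v\in\Ac_\tau(M)$ for every $\tau$. We have two rules.
\begin{enumerate}
\item[(R1)] If $v$ is reachable and $J$ is a basic junction from $M$ to $M'$, then $J[v]\in\Ac_2(M')$.
\item[(R2)] If $\psi_n\in\Ac_2(M)$, $s_n\in\mathbb R$, $L_n\to\infty$, and $s_nT_{L_n}\psi_n\to v\in V(M)$ in every norm $\|\cdot\|_\tau$, then $v$ is reachable.
\end{enumerate}
For (R1), apply Lemma \ref{glue}, choosing first $\tau$ very negative and then a source flow close to $v$ in $\|\cdot\|_\tau$. Rule (R2) follows from the invariances just noted.

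\begin{lemma}\label{fill}
Let $j\ge0$, and suppose that a nonzero $\psi\in\Ac_2(M)$ has no component in $E_1,\dots,E_j$. Then, for some $k>j$, every element of $E_1\oplus\dots\oplus E_k$ is reachable.
\end{lemma}

\begin{proof}
By Lemma \ref{exp}(iii), there is a first block $E_k$ in which $\psi$ has a nonzero component $v_0$, and $k>j$. Fix a regular $\sigma>\sigma_k$ such that the odd part of $V_\sigma$ is $E_1\oplus\dots\oplus E_k$. Let $L_*>0$ be a period of $e^{\sigma_kL}T_L$ on $E_k$. By Lemma \ref{exp}(i), as $L\to\infty$ in $L_0+L_*\mathbb N$,
\[
e^{\sigma_kL}T_L\psi\to e^{\sigma_kL_0}T_{L_0}v_0
\]
in every norm $\|\cdot\|_\tau$. By Lemma \ref{spec}, the real multiples of these limits fill $E_k$ as $L_0$ varies. So all of $E_k$ is reachable, by (R2).

Now let $k\ge2$, $0\ne v\in E_k$ and $w\in U:=E_1\oplus\dots\oplus E_{k-1}$. Apply Lemma \ref{bump} to $v$ and $U$. The vectors $w_L=e^{-\sigma_kL}T_{-L}w$ tend to $0$ as $L\to\infty$. The inverse function theorem gives $h_L\to0$ with $c(h_L)=w_L$. On the outlet,
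\[
M^{h_L}[v]=v+w_L+\rho_L,\qquad \|\rho_L\|_2\to0,\qquad \Pi_\sigma\rho_L\in E_k .
\]
Lemma \ref{exp}(i) gives $\|T_L\rho_L\|_\tau\le C_\tau e^{-\sigma_kL}\|\rho_L\|_2$ for large $L$. Hence, along $L\in L_*\mathbb N$,
\[
e^{\sigma_kL}T_LM^{h_L}[v]\to v+w .
\]
By (R1) and (R2), $v+w$ is reachable. Letting $v\to0$ shows that $w$ is reachable too.
\end{proof}

\begin{proposition}\label{all}
Both $S$ and $W$ have infinitely many blocks, and every odd element of $V(S)$ and of $V(W)$ is reachable.
\end{proposition}

\begin{proof}
Write $n_M(k)=\dim(E_1\oplus\dots\oplus E_k)$ and $n_M(0)=0$. By Lemma \ref{spec},
\begin{equation}\label{parity}
n_S(k)=2k,\qquad n_W(k)=2k-1\qquad(k\ge1).
\end{equation}
The block $E_1(W)$ is reachable, because $W$ is itself a cavity.

Suppose that $F=E_1(M)\oplus\dots\oplus E_i(M)$ consists of reachable elements, and put $n=\dim F$. Let $J\in\{N,R\}$ lead from $M$ to the other model domain $M'$. Let $j$ be the largest index with $n_{M'}(j)<n$. The map that sends $v\in F$ to the components of $J[v]$ in the first $j$ blocks of $M'$ is linear, so it annihilates some $v\ne0$.

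The flow $J[v]$ does not vanish on the outlet. Otherwise it would vanish on $J$ by analyticity, and $v$ would have finite energy in the inlet, whereas $\|v\|_{A_\tau}\to\infty$ as $\tau\to-\infty$. By (R1) and Lemma \ref{fill}, there is $k>j$ such that all of $E_1(M')\oplus\dots\oplus E_k(M')$ is reachable. The choice of $j$ gives $n_{M'}(k)\ge n$, and \eqref{parity} excludes equality. The dimension therefore increases at every step, and the steps alternate between $S$ and $W$.
\end{proof}

\subsection{Driving a cavity by the flux}\label{drive}
A \emph{duct of half-width $d$} is a junction $\Omega$ from $S$ to $W$ that contains the strip $\{|y|<d\}$ and coincides with $W\cup\{|y|<d\}$ outside a disc. Let $\Psi_\Omega$ be its flow with incoming profile $P_S(y/d)$. Then $\Psi_{\delta\Omega}(z)=\Psi_\Omega(z/\delta)$.

Shrinking a duct by the factor $\delta$ leaves $P_W$ unchanged and multiplies a mode by $\delta^{\lambda-1}$. Since $\sigma_1<1$ for $W$, it amplifies $e_1$, provided that this mode is present.

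\begin{lemma}\label{amp}
There is a symmetric duct $N'$ such that the component of $\Psi_{N'}-P_W$ in $E_1$ is $c_*e_1$ with $c_*\ne0$.
\end{lemma}

\begin{proof}
If $N$ has this property, take $N'=N$. Otherwise, Lemmas \ref{spec}(ii) and \ref{exp}(i) show that $\Psi_{\delta N}\to P_W$ in every norm $\|\cdot\|_\tau$ as $\delta\to0$. Apply Lemma \ref{bump} with $v=P_W$ and $U=E_1$, and fix $h$ with $c(h)\neq0$. By Lemma \ref{glue}, the duct $N'=(\delta N)\#W^h$ has the required property for small $\delta$.
\end{proof}

\begin{proposition}\label{duct}
Let $w\in V(W)$, not necessarily odd. There are ducts $\Omega_n$ of half-width $d_n\to0$ such that
\[
\|\Psi_{\Omega_n}-P_W-w\|_\tau\to0\quad\text{for every }\tau.
\]
They coincide with $W\cup\{|y|<d_n\}$ outside discs $\{r<\rho_n\}$ with $\rho_n\to0$, and the length of $\partial\Omega_n\cap\{r<\rho_n\}$ tends to $0$. If $w$ is odd, they can be taken symmetric.
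\end{proposition}

\begin{proof}
Choose $1<\mu<\sigma$ such that $w\in V_\mu$ and no exponent has its real part in $[\mu,\sigma]$. Let $U$ be $V_\sigma$, or its odd part if $w$ is odd. By Proposition \ref{all}, there is a reachable $v\ne0$ in a block with $\sigma_k>\sigma$. Let $W^h$, $h\in B$, be given by Lemma \ref{bump}. Since $\Pi_\sigma v=0$, we have $c(h)=\Pi_\sigma W^h[v]$.

After shrinking $B$, there is $\gamma>0$ with the following property:
\begin{equation}\label{brouwer}
\tilde c\in C(B;U),\quad \sup_B|\tilde c-c|\le\gamma\quad\Longrightarrow\quad \tilde c(B)\supset\{q\in U:|q|\le\gamma\}.
\end{equation}
Indeed, if $B$ is small and $\gamma$ is small compared with its radius, then $h\mapsto h-Dc(0)^{-1}(\tilde c(h)-q)$ maps $B$ into itself, and Brouwer's theorem applies.

\emph{Fixing the cavity.} By Lemma \ref{glue}, Remark \ref{cont} and the reachability of $v$, there are a cavity $G$ and a number $s\neq0$ such that $G_h=G\#W^h$ satisfies
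\begin{equation}\label{half}
|\Pi_\sigma G_h[se_1]-c(h)|\le\gamma/2\qquad(h\in B).
\end{equation}
From now on $G$ and $s$ are fixed.

\emph{Replacing the source.} Translate $\delta N'$ to the source corner of $G$, and put $\Omega_{\delta,h}=(\delta N')\#G_h$. Away from that corner, the walls of $G_h$ stay at a positive distance from the axis, uniformly in $h$. A thin strip about the axis therefore misses $G_h$ to the left of a neighborhood of the corner, and lies in $G_h$ to its right. So $\Omega_{\delta,h}$ is a duct for small $\delta$. It agrees with the union of $W$ and a strip outside a fixed disc, in which its walls have bounded length.

Set $\Phi=(s/c_*)\delta^{1-\sigma_1}$, which tends to $0$ with $\delta$. By Lemmas \ref{amp} and \ref{exp}(i),
\[
\|\Phi\Psi_{\delta N'}-\Phi P_W-se_1\|_\tau\to0\qquad\text{for every }\tau.
\]
Apply Lemma \ref{glue} with $J=G_h$ and the incoming flow $\Phi P_W+se_1$, letting first $\delta\to0$ and then $\tau\to-\infty$. The contribution of $\Phi G_h[P_W]$ tends to $0$. With Remark \ref{cont} we obtain
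\[
\zeta_{\delta,h}:=\Phi\,(\Psi_{\Omega_{\delta,h}}-P_W)\to G_h[se_1]\quad\text{in }\|\cdot\|_2,\text{ uniformly in }h .
\]
In particular $\|\zeta_{\delta,h}\|_2$ is bounded. By \eqref{half}, the continuous map $h\mapsto\Pi_\sigma\zeta_{\delta,h}$ satisfies the hypothesis of \eqref{brouwer} for all small $\delta$.

\emph{Choosing the scale.} Define $L$ by $|\Phi|=e^{-(\mu-1)L}$, so that $L\to\infty$. The vector $\Phi e^{-L}T_{-L}w$ has norm $e^{-\mu L}|T_{-L}w|$, which tends to $0$. By \eqref{brouwer}, there is $h=h(\delta)$ with
\[
\Pi_\sigma\zeta_{\delta,h}=\Phi e^{-L}T_{-L}w .
\]
The flow of the duct $\Omega=e^{-L}\Omega_{\delta,h}$ is then
\[
\Psi_\Omega=e^LT_L\Psi_{\Omega_{\delta,h}}=P_W+w+\Phi^{-1}e^LT_L(\zeta_{\delta,h}-\Pi_\sigma\zeta_{\delta,h}).
\]
By Lemma \ref{exp}(i), the last term is $O(e^{(\mu-\sigma)L})$ in every norm $\|\cdot\|_\tau$. The geometric assertions hold because $e^{-L}\to0$.
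\end{proof}

\section{Realization in the Channel}\label{s4}

\subsection{Density of the flows issuing from a corner}
Fix $0<m<|Z|$. Choose $\ell_1<x_1<x_2<x_3<\ell_2$ with $x_3-x_2<1$ and
\[
2(x_2-x_1)+(x_3-x_2)^2=m .
\]
This is the area of the block $[x_1,x_2]\times[-1,1]$ together with a right-angled tooth on its back face, with tip $(x_3,0)$. The fluid region behind this body is
\[
J_*=D\cap\{x>x_2\}\cap\big((x_3,0)+W\big).
\]
We treat $J_*$ as a junction whose inlet is at the tip, with the test space
\[
H(J_*)=\{\eta\in X:\eta=0\text{ on }D\setminus J_*\}.
\]
A lift of $v=\Phi P_W+w$ now equals $v$ near the tip and $\Phi P_0$ in $D'$. It equals $\pm\Phi$ with zero gradient on the two halves of the back of the body, and its difference from $\Phi P_0$ satisfies the wall condition. The definition of $J_*[v]$ and the proof of Lemma \ref{glue} carry over, with test functions that need not vanish near $\Gamma_{\rm w}\cup\Gamma_{\rm out}$. Moreover, $J_*[v]|_{D'}\in\Phi P_0+\Sw_0$.

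\begin{lemma}\label{runge}
The restrictions $J_*[w]|_{D'}$, $w\in V(W)$, are dense in $\Sw_0$. Those with odd $w$ are dense in the odd part of $\Sw_0$.
\end{lemma}

\begin{proof}
Let $\zeta\in\Sw_0$ be orthogonal to all of them. Define $\varphi\in H(J_*)$ by
\[
a(\varphi,\eta)=a_{D'}(\zeta,\eta)\qquad\text{for all }\eta\in H(J_*).
\]
Then $\varphi$ is biharmonic in the connected set $J_*\cap\{x<\ell_2\}$. Let $\chi$ be a radial cutoff equal to $1$ near the tip and supported in a small disc. Write $J_*[w]=\chi w+\eta_w$ with $\eta_w\in H(J_*)$. Then
\[
0=a_{D'}(\zeta,\eta_w)=a(\varphi,\eta_w)=-\int\varphi\,\Delta^2(\chi w)=\int w\,\Delta^2(\chi\varphi).
\]
The last equality is the antisymmetry of the commutator $[\Delta^2,\chi]$. Its coefficients are supported in an annulus where $w$ and $\varphi$ are smooth, clamped and biharmonic.

By Lemma \ref{exp}(iv), $\varphi$ vanishes near the tip, and by analyticity it vanishes for $x<\ell_2$. The definition of $\Sw_0$ now gives $a(\varphi,\varphi)=a_{D'}(\zeta,\varphi)=0$. Hence $a_{D'}(\zeta,\eta)=0$ for all $\eta\in H(J_*)$. A higher-order reflection across $x=\ell_2$ and a cutoff extend $\zeta$ to such an $\eta$, so $\zeta=0$. The second assertion follows by taking odd parts.
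\end{proof}

\subsection{Approximate controllability of the wake}
Let $D^+=D\cap\{y>0\}$. We regard it as a channel in its own right, with the free-slip condition on $y=0$ and with the other boundary conditions inherited from $D$. In the free-slip case, $D^+$ is thus a channel with two free-slip walls and uniform inflow.

\begin{theorem}\label{main}
Assume either wall condition, with the corresponding inflow. Let $0<m<|Z|$, $\psi^*\in\Sw$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There are disjoint obstacles $K_+,K_-\subset Z$, of total area $m$ and each of perimeter less than $2+2(\ell_2-\ell_1)$, such that $K=K_+\cup K_-$ satisfies
\[
\|\psi_K-\psi^*\|_{H^2(D')}<\varepsilon .
\]
If $\psi^*$ is odd, $K_-$ can be taken to be the mirror image of $K_+$.
\item[(ii)] Consider the channel $D^+$. Every Stokes flow in $D'\cap D^+$ of finite energy and flux $1$ that satisfies the wall and outflow conditions is a limit, in $H^1(D'\cap D^+)$, of flows past a single obstacle in $Z\cap D^+$. The obstacles have area $m/2$ and obey the same perimeter bound.
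\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{runge}, it suffices in (i) to treat $\psi^*=J_*[P_W+w]|_{D'}$ with $w\in V(W)$, where $w$ is odd if $\psi^*$ is. In the odd case all the constructions below are made symmetrically.

\emph{Inserting the duct.} Translate the ducts $\Omega_n$ of Proposition \ref{duct} to the tip $(x_3,0)$. Let $\Psi_n$ be the flow in $\Omega_n\#J_*$ with incoming profile $P_S(y/d_n)$. By Lemma \ref{glue}, $\Psi_n\to\psi^*$ in $H^2(D')$.

The passage $\Omega_n\#J_*$ cuts the body into two closed Lipschitz Jordan domains $K^n_\pm\subset\{\pm y\ge d_n\}$. Each touches one wall along a segment. Their total area tends to $m$, and we make it equal to $m$ by moving the front face $x=x_1$ by $o(1)$. The estimates below are unaffected by this. Each perimeter tends to
\[
2+(x_2-x_1)+(x_3-x_1)+(\sqrt2-1)(x_3-x_2)<2+2(\ell_2-\ell_1).
\]

\emph{Connecting it to the inflow.} Let $\psi_n$ be the minimizer in \eqref{weak} for $K^n=K^n_+\cup K^n_-$. It equals $\pm1$ on $K_\pm^n$. We compare it with $\Psi_n$, writing $d=d_n$.

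Extend $P_S(y/d)$ by $\pm1$ for $\pm y>d$. Joining this function to $P_0$ with fixed cutoffs in $x$, in front of and behind the body, gives a competitor in \eqref{weak}. Hence $\|\psi_n\|_D\le Cd^{-3/2}$. Joining it to $P_0$ only behind the body gives a lift $\Lambda$ for $\Psi_n$ that is biharmonic in the passage for $x<x_2$. Thus $a(\Lambda,\eta)=a(\Lambda,\chi\eta)$ for a fixed cutoff $\chi(x)$ that increases from $0$ to $1$ inside $(x_1,x_2)$. Poincar\'e's inequality across the passage gives $\|\Psi_n-\Lambda\|_{\Omega_n\#J_*}\le Cd^{-3/2}$.

Let $\zeta=\psi_n-\Psi_n$, and let $\mathcal E(s)$ be its energy in the fluid to the right of $x=s$. We have shown that $\mathcal E(x_1)\le Cd^{-3}$. For large $n$, the fluid between $x_1$ and $x_2$ is exactly the strip $\{|y|<d\}$. For $x_1\le s\le x_2-d$, let $\chi(x)$ increase from $0$ to $1$ across $(s,s+d)$. Then $\chi\zeta$ is a test function for both problems, so $a(\zeta,\chi\zeta)=0$. The rescaled form of \eqref{cut} yields
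\[
\mathcal E(s+d)\le C\big(\mathcal E(s)-\mathcal E(s+d)\big),
\]
with $C$ absolute. Iterating gives $\mathcal E(x_2)\le Cd^{-3}e^{-c_0/d}$ with $c_0>0$. Therefore $\psi_n\to\psi^*$ in $H^2(D')$.

\emph{Detaching and smoothing.} Fix a large $n$. Remove from $K^n_\pm$ a thin layer along the wall, round the finitely many corners, and move the front faces slightly to restore the area. This gives obstacles $K^{(j)}_\pm\subset Z$ that satisfy the area and perimeter requirements. As $j\to\infty$, they eventually lie in any given neighborhood of $K^n_\pm$ and contain any given compact subset of its interior.

The function $\psi_n$ is an $H^2$-limit of elements of $P_0+X$ that equal $\pm1$ near $K^n_\pm$. To see this, subtract a smooth function of that kind, use a partition of unity, and translate the pieces slightly into the fluid. Near the contacts with the walls the translations are horizontal, so they preserve the wall condition. Each approximant is a competitor for $K^{(j)}$ when $j$ is large. Hence
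\[
\limsup_{j\to\infty}\|\psi_{K^{(j)}}\|_D\le\|\psi_n\|_D .
\]
Every weak limit point of $\psi_{K^{(j)}}$ has zero gradient on $K^n$, and so is a competitor for $K^n$. By uniqueness it is $\psi_n$. The norms converge, so the convergence is strong. This proves (i).

For (ii), odd reflection identifies the stream functions of the flows in question with the odd elements of $\Sw$. For a symmetric pair of obstacles, $\psi_K$ is odd by uniqueness. Its restriction to $D^+$ minimizes the energy among the admissible functions that vanish on $y=0$. It is therefore the flow in $D^+$ past the single obstacle $K_+$, and (ii) follows from (i).
\end{proof}

\begin{remark}
Before the last step, the fluid domain $D\setminus K^n$ is simply connected. So the same approximation is achieved with no obstacle at all, by reshaping two no-slip walls within $Z$.
\end{remark}

\subsection{Consequences for twin vortices}
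We now combine Theorem \ref{main} with Runge approximation and the stability of regular level sets. This way of prescribing level sets is in the spirit of \cite{EP}.

\begin{corollary}\label{local}
Let $E\subset D'$ be a finite union of disjoint closed Jordan domains with smooth boundaries. Let $\psi^*$ be biharmonic near $E$, and let $k\in\mathbb N$. Then $\psi^*$ is a limit in $C^k(E)$ of stream functions $\psi_K$, with $K$ as in Theorem \ref{main}(i). If $E$ is symmetric and $\psi^*$ is odd, $K$ can be taken symmetric. If $E\subset D'\cap D^+$, the approximation also holds with one obstacle in the channel $D^+$.
\end{corollary}

\begin{proof}
Let $E'$ be a slightly larger set of the same kind. By Theorem \ref{main} and interior estimates, it suffices to approximate $\zeta=\psi^*-P_0$ in $L^2(E')$ by elements of $\Sw_0$.

For $f\in L^2(D)$, define $\mathcal Gf\in X$ by $a(\mathcal Gf,\eta)=\int f\eta$ for all $\eta\in X$. If $f$ is supported in $\{x<\ell_2\}$, then $\mathcal Gf|_{D'}\in\Sw_0$. Let $q\in L^2(E')$ annihilate $\Sw_0$. By the symmetry of $\mathcal G$, the function $\mathcal Gq$ vanishes for $x<\ell_2$, hence on the connected set $D\setminus E'$. For a cutoff $\chi$ equal to $1$ near $E'$, we get $\int q\zeta=\int\mathcal Gq\,\Delta^2(\chi\zeta)=0$, as required. The last two assertions follow by taking odd parts and by odd reflection.
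\end{proof}

\begin{corollary}\label{vortices}
Each of the following holds with obstacles as in Theorem \ref{main}(i). Parts (i) and (iii) also hold with one obstacle in the channel $D^+$.
\begin{enumerate}
\item[(i)] Given finitely many disjoint closed elliptical regions in the wake region and numbers $b_j\ne0$, the flow can be made to have a closed streamline arbitrarily near the boundary of each region. The $j$th streamline encloses a single vortex, whose signed circulating flux is arbitrarily near $b_j$.
\item[(ii)] Given a symmetric closed elliptical region in $D'$, of any length, the flow can be made to have a twin vortex whose boundary is arbitrarily near that ellipse. It consists of two mirror-image cells, separated by the axis and filled with closed streamlines around one center each. The circulating flux can be made arbitrarily large.
\item[(iii)] For every disc $O$ in the wake region, the quantities $\int_O|\nabla\times\bu|^2$ and $\int_O\mathsf h(\det\nabla\bu)$ are unbounded. Here $\mathsf h(s)=\max(s,0)^3/(1+s^2)$ is the function used in \cite{SN}.
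\end{enumerate}
\end{corollary}

\begin{proof}
For an ellipse, let $q$ be the quadratic polynomial that vanishes on it and equals $1$ at its center.

(i) Take $\psi^*=b_jq_j$ near the $j$th region. Its regular zero level and its unique, nondegenerate critical point persist under $C^2$-small perturbations.

(ii) Take $\psi^*=b\,y\,q$, which is cubic and hence biharmonic. Its critical points are two centers and two saddles, all nondegenerate, and the saddles are the ends of the ellipse on the axis. An odd function $\psi_K$ that is $C^3$-close to $\psi^*$ near the closed region has the form $y\tilde q$, with $\tilde q$ close to $bq$ in $C^2$. The set $\{\tilde q=0\}$ is a Jordan curve near the ellipse. Together with the axis it bounds two cells, each containing exactly one critical point. All other streamlines in the cells are therefore closed. The circulating flux is close to $|b|$ times a positive constant, and $b$ is arbitrary.

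(iii) Take $\psi^*=b(x^2+y^2)$ on a smaller disc. Then $|\nabla\times\bu^*|=4|b|$ and $\det\nabla\bu^*=4b^2$. Let $b\to\infty$.
\end{proof}

\begin{remark}
Blocking a channel makes the enstrophy in the gaps large, and this is elementary. Part (iii) says more: the area constraint and the perimeter penalty of \cite{SN} do not bound either vortex functional even on a small disc far downstream. This is consistent with the existence theorem of \cite{SN}, because our obstacles do not share a uniform cone property.
\end{remark}

\section{Conclusion}

For stationary Stokes flow in a planar channel, the closure of the set of wakes behind two obstacles is the whole affine space $\Sw$ of flows with the given flux. The same is true for one obstacle if a wall is free-slip. Consequently, for any continuous functional of the wake, the infimum over these shapes equals the infimum over $\Sw$. In particular, only the channel limits the length of a twin vortex. The vortices that we construct are detached from the bodies.

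The construction is qualitative. It uses widely separated scales and very thin passages, and we give no bound on the pressure drop needed to maintain the prescribed flux. Two further questions remain open. The first is whether one obstacle suffices between two no-slip walls. A nozzle formed by an obstacle and a flat wall opens into an angle of at most $\pi$, so the amplification of Section \ref{drive} is not available. The second is whether the theorem holds for the Navier--Stokes equations at a fixed positive Reynolds number, which is the regime relevant to \cite{GNN}.

\begin{thebibliography}{99}
\bibitem{CZ} D. Chenais and E. Zuazua, Controllability of an elliptic equation and its finite difference approximation by the shape of the domain, \emph{Numer. Math.} 95 (2003), 63--99.
\bibitem{EP} A. Enciso and D. Peralta-Salas, Submanifolds that are level sets of solutions to a second-order elliptic PDE, \emph{Adv. Math.} 249 (2013), 204--249.
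\bibitem{GH} O. Glass and T. Horsin, Lagrangian controllability at low Reynolds number, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1040--1053.
\bibitem{GNN} K. Goto, K. Nakajima and H. Notsu, Computing with vortices: Bridging fluid dynamics and its information-processing capability, arXiv:2001.08502.
\bibitem{Gre} R. D. Gregory, Green's functions, bi-linear forms, and completeness of the eigenfunctions for the elastostatic strip and wedge, \emph{J. Elasticity} 9 (1979), 283--309.
\bibitem{HP} A. Henrot and M. Pierre, \emph{Shape Variation and Optimization}, European Mathematical Society, 2018.
\bibitem{Kon} V. A. Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, \emph{Trans. Moscow Math. Soc.} 16 (1967), 227--313.
\bibitem{KMR} V. A. Kozlov, V. G. Maz'ya and J. Rossmann, \emph{Elliptic Boundary Value Problems in Domains with Point Singularities}, American Mathematical Society, 1997.
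\bibitem{Lax} P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, \emph{Comm. Pure Appl. Math.} 9 (1956), 747--766.
\bibitem{LPF} C. Leith\"auser, R. Pinnau and R. Fe\ss ler, Approximate controllability of linearized shape-dependent operators for flow problems, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 751--771.
\bibitem{Lev} B. Ja. Levin, \emph{Distribution of Zeros of Entire Functions}, revised edition, American Mathematical Society, 1980.
\bibitem{Mof} H. K. Moffatt, Viscous and resistive eddies near a sharp corner, \emph{J. Fluid Mech.} 18 (1964), 1--18.
\bibitem{MD} H. K. Moffatt and B. R. Duffy, Local similarity solutions and their limitations, \emph{J. Fluid Mech.} 96 (1980), 299--313.
\bibitem{SN} J. S. H. Simon and H. Notsu, A shape optimization problem constrained with the Stokes equations to address maximization of vortices, arXiv:2104.09741.
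\bibitem{SK} E. Sternberg and W. T. Koiter, The wedge under a concentrated couple: a paradox in the two-dimensional theory of elasticity, \emph{J. Appl. Mech.} 25 (1958), 575--581.
\end{thebibliography}

\end{document}
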